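# A necessary and sufficient constraint qualification for the stability of approximate KKT points with dually compact ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yao and Zheng (J. Nonlinear Convex Anal. 16 (2015), 1385–1396) considered smooth vector optimization problems in normed spaces with a dually compact ordering cone $K$. Under a Robinson-type qualification they proved that a feasible limit of normal $\mu$-KKT points, $\mu\to\varepsilon^+$, is a normal $\varepsilon/\rho_K$-KKT point. For continuous Gâteaux differentiable constraints, we determine exactly when this conclusion holds for all such cones, all smooth objectives and all $\varepsilon\ge0$. The criterion consists of a closedness condition at the limit point and the inner semicontinuity of the linearized feasible sets. Under the closedness condition alone, we give a formula for the least $\kappa\in[1,+\infty]$ such that the conclusion holds with $\kappa\varepsilon/\rho_K$ for all these cones and objectives. We also characterize stability for $\varepsilon=0$, and show that the weakest qualification known for scalar problems is insufficient for infinite dimensional objectives.

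*2020 Mathematics Subject Classification.* 90C29, 90C31, 90C46, 90C48.

*Key words and phrases.* Vector optimization, approximate KKT point, stability, constraint qualification.

## 1. Introduction

Numerical methods for constrained optimization stop at points where the Karush-Kuhn-Tucker (KKT) conditions hold up to a tolerance. One therefore needs to know what a limit of such points satisfies. Let $X,Y,Z,W$ be real normed spaces, let $K\subsetneq Y$ and $Q\subset Z$ be closed convex cones, and let $f:X\to Y$, $g:X\to Z$ and $h:X\to W$. We study this question for the problem

$$(\mathcal P)\qquad K\text{-}\min f(x)\quad\text{subject to}\quad g(x)\in-Q,\ \ h(x)=0.$$

Durea, Dutta and Tammer [7] obtained a stability theorem for solid cones under a Mangasarian-Fromovitz condition. Li, Yao and Zheng [10] introduced the set $\hat T(\varepsilon)$ of normal $\varepsilon$-KKT points, at which stationarity, feasibility and complementarity hold up to $\varepsilon$. For smooth data, a dually compact cone $K$ and a feasible point $\bar x$ satisfying a weak Robinson qualification, they proved that

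$$\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)\ \Longrightarrow\ \bar x\in\hat T(\varepsilon/\rho_K)\tag{1.1}$$

for every $\varepsilon\ge0$. Here $\rho_K\in(0,1]$ depends only on the ordering cone.

For $\varepsilon=0$ and finitely many objectives, much more is now known (cf. [1, 2, 4, 8, 9, 11, 12, 14]). Andreani, Martínez, Ramos and Silva [1] identified cone continuity, also called AKKT regularity, as the weakest condition under which limits of approximate KKT points of nonlinear programs are KKT points. Tuyen, Xiao and Son [14, Theorem 3.15] proved the corresponding result for cone constraints and $f:\mathbb R^n\to\mathbb R^m$. Börgens, Kanzow, Mehlitz and Wachsmuth [4, Theorem 4.6] did so for scalar problems in Banach spaces, where the condition is called strong AKKT regularity. These characterizations cover neither positive tolerances nor infinite dimensional objectives, and (1.1) includes both. In fact, we show that strong AKKT regularity does not imply (1.1) in either situation.

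In this paper we find the exact condition. Let $g,h$ be Gâteaux differentiable, and continuous at the feasible point $\bar x$. We attach to them a constant $\kappa\in[1,+\infty]$ and a closedness condition (C), and prove the following.

- If (C) holds and $\kappa<+\infty$, then (1.1) holds with $\kappa\varepsilon/\rho_K$ in place of $\varepsilon/\rho_K$, for every dually compact $K$ and every smooth $f$. Any constant in $[1,\kappa)$ fails for some linear objective with values in $\ell^\infty$ (Theorem 4.4).
- Implication (1.1) holds for all dually compact cones, all smooth objectives and all $\varepsilon\ge0$ if and only if (C) holds and $\kappa=1$ (Theorem 4.5). Theorem 4.6 gives the corresponding characterization for $\varepsilon=0$ alone.
- For each dually compact cone in a separable space and each finite value of $\kappa$, the bound $\kappa\varepsilon/\rho_K$ is attained by some smooth problem (Proposition 4.8).

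The theorem of [10] is a special case. As an application we treat a class of nonconvex pointwise constraints in $L^p$ for which Robinson's condition may fail.

Proving necessity by means of linear objectives is an idea from [1, 4, 14]. Here a whole sequence of functionals is placed in a single objective. This parallels the distinction between Wijsman and slice convergence of convex sets (cf. [5]). The polarity between outer and inner limits that underlies Section 3 is classical (cf. [3, 15]).

## 2. Preliminaries

We write $B_X$ for the closed unit ball of $X$ and $\hat X$ for the completion of $X$, and we identify $\hat X^*$ with $X^*$. The weak* topology of $X^*$ always means $\sigma(X^*,\hat X)$. On bounded sets it agrees with $\sigma(X^*,X)$. Norm and weak* closures are denoted by $\operatorname{cl}$ and $\operatorname{cl}^*$. Products carry the sum norm, and their duals carry the maximum norm.

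Let $K^+$ be the cone of functionals in $Y^*$ that are nonnegative on $K$. As in [10], put

$$\mathbb 1_{K^+}:=\{y^*\in K^+:\|y^*\|=1\},\qquad \rho_K:=\inf\{\|y^*\|:y^*\in\operatorname{cl}^*\mathbb 1_{K^+}\}.$$

Following Zheng and Ng [16], $K$ is called *dually compact* if there is a compact set $C\subset Y$ with $\|y^*\|\le\sup_{y\in C}\langle y^*,y\rangle$ for all $y^*\in K^+$. Cones with nonempty interior and cones in finite dimensional spaces have this property.

**Lemma 2.1** ([10, Lemma 2.1]). *The cone $K$ is dually compact exactly when $\rho_K>0$.*

For the positive cone $K=\ell^\infty_+$ of $\ell^\infty$, the set $\mathbb 1_{K^+}$ consists of the positive functionals that take the value $1$ at $(1,1,\dots)$. It is weak* closed, so $\rho_K=1$.

We use the Krein-Šmulian theorem [6, Theorem V.5.7]: *a convex subset of the dual of a Banach space is weak\* closed if its intersection with every closed ball centered at the origin is weak\* closed.* The next lemma is only a tool, and we include its proof for completeness.

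**Lemma 2.2.** *Let $N\subset X^*$ be convex and norm closed. If $N$ is the union of a sequence of weak\* compact sets $\Gamma_n$, then $N$ is weak\* closed.*

*Proof.* Otherwise, by the Krein-Šmulian theorem, some bounded net $\{a_i\}\subset N$ converges weak* to a point outside $N$. After a translation, this point is $0$. For $b\in N$ put

$$\gamma(b):=\min\{t\in[0,1]:tb\in N\}.$$

For $t\in[0,1]$ we have $\{\gamma\le t\}=\{b\in N:tb\in N\}$, so $\gamma$ is norm lower semicontinuous. Hence $V:=\{b\in N:\gamma(b)=1\}$ is a $G_\delta$ subset of the complete metric space $N$. The map $\pi(b):=\gamma(b)b$ sends $N$ into $V$, so $V$ is a nonempty Baire space. Thus some $\Gamma_n$ contains a relative neighborhood in $V$ of some $b\in V$.

Since $\gamma\le1=\gamma(b)$, the maps $\gamma$ and $\pi$ are continuous at $b$. Therefore $\pi(c)\in\Gamma_n$ for all $c\in N$ close to $b$. Choose $\sigma\in(0,1)$ so small that this applies to every $c_i:=(1-\sigma)b+\sigma a_i$. Along a subnet, $\gamma(c_i)\to\tau\in[0,1]$, and then $\pi(c_i)$ converges weak* to $\tau(1-\sigma)b$. This point lies in $\Gamma_n\subset N$, which contradicts $\gamma(b)=1$. □

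## 3. Linearized constraints and constraint qualifications

From now on, $\bar x$ is a feasible point of $(\mathcal P)$. The maps $g,h$ are continuous at $\bar x$ and Gâteaux differentiable on $X$, with bounded linear derivatives $\nabla g(x),\nabla h(x)$. No continuity of the derivatives is assumed unless stated.

For $\lambda=(z^*,w^*)\in\Lambda:=Q^+\times W^*$, put

$$v(x,\lambda):=z^*\circ\nabla g(x)+w^*\circ\nabla h(x),\qquad s(x,\lambda):=|\langle z^*,g(x)\rangle|.$$

For $\varepsilon\ge0$, put

$$N_\varepsilon(x):=\{a\in X^*:\ \|a-v(x,\lambda)\|\le\varepsilon\text{ and }s(x,\lambda)\le\varepsilon\text{ for some }\lambda\in\Lambda\}.$$

These sets are convex and increase with $\varepsilon$. Moreover,

$$tN_\varepsilon(x)=N_{t\varepsilon}(x)\quad(t>0),\qquad \operatorname{cl}N_\varepsilon(x)\subset\bigcap_{\mu>\varepsilon}N_\mu(x).\tag{3.1}$$

Consider the condition

$$(\mathrm C_\varepsilon)\qquad N_\varepsilon(\bar x)=\bigcap_{\mu>\varepsilon}N_\mu(\bar x).$$

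It implies that $N_\varepsilon(\bar x)$ is norm closed. We say that **(C)** holds if $(\mathrm C_\varepsilon)$ holds for all $\varepsilon\ge0$. By (3.1), this amounts to $(\mathrm C_0)$ and $(\mathrm C_1)$. Condition (C) says that each $a\in X^*$ lies in $N_\varepsilon(\bar x)$ for a least tolerance $\varepsilon$.

Next we linearize the constraints at an arbitrary, possibly infeasible, point $x$. For $\eta>0$ let $F^\eta(x)$ be the set of all $u\in X$ such that

$$d\big(\theta g(x)+\nabla g(x)u,\,-Q\big)+\|\nabla h(x)u\|\le\eta\quad\text{for some }\theta\in[-1,1].$$

This set contains $0$. For $u\in\hat X$ define

$$d_x(u):=\sup_{\eta>0}d(u,F^\eta(x)),\qquad D(u):=\inf_{\delta>0}\ \sup_{\|x-\bar x\|<\delta}d_x(u).$$

Both functions are nonnegative, $1$-Lipschitz and zero at the origin, and $d_{\bar x}\le D$.

**Lemma 3.1.** *For all $x\in X$ and $u\in\hat X$,*

$$d_x(u)=\sup\{\langle v(x,\lambda),u\rangle-s(x,\lambda):\ \lambda\in\Lambda,\ \|v(x,\lambda)\|\le1\},\tag{3.2}$$

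*and*

$$\langle v(x,\lambda),u\rangle\le s(x,\lambda)+\|v(x,\lambda)\|\,d_x(u)\qquad\forall\lambda\in\Lambda.\tag{3.3}$$

*Proof.* Let $\lambda=(z^*,w^*)\in\Lambda$, and let $u'\in F^\eta(x)$ with associated number $\theta$. Since $z^*$ is nonpositive on $-Q$,

$$\langle v(x,\lambda),u'\rangle+\theta\langle z^*,g(x)\rangle\le\eta\|\lambda\|.$$

Hence

$$\langle v(x,\lambda),u\rangle\le s(x,\lambda)+\eta\|\lambda\|+\|v(x,\lambda)\|\,\|u-u'\|.$$

Taking the infimum over $u'$ and letting $\eta\to0^+$ gives (3.3), and with it the inequality $\ge$ in (3.2).

Both sides of (3.2) are nonnegative and $1$-Lipschitz, so for the converse we may assume that $u\in X$ and $d_x(u)>0$. Let $0<r<d_x(u)$ and choose $\eta$ with $d(u,F^\eta(x))>r$. Every element of the convex set

$$E:=\{(\theta g(x)+\nabla g(x)u'+q,\ \nabla h(x)u'):\ |\theta|\le1,\ u'\in u+rB_X,\ q\in Q\}$$

has norm greater than $\eta$. By separation, some $\lambda=(z^*,w^*)\in Z^*\times W^*$ has a positive infimum on $E$. This forces $z^*\in Q^+$, and the infimum equals

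$$\langle v(x,\lambda),u\rangle-r\|v(x,\lambda)\|-s(x,\lambda).$$

In particular $v(x,\lambda)\ne0$. Dividing $\lambda$ by $\|v(x,\lambda)\|$ shows that the supremum in (3.2) exceeds $r$. □

By (3.2), the functions $d_x$ and $D$ are convex. Thus

$$F:=\{u\in\hat X:d_{\bar x}(u)=0\},\qquad F_\infty:=\{u\in\hat X:D(u)=0\}$$

are closed convex sets with $0\in F_\infty\subset F$. The first is the linearized feasible set, in the sense that

$$F\cap X=\{u\in X:\ g(\bar x)+\nabla g(\bar x)u\in-Q,\ \nabla h(\bar x)u=0\}.\tag{3.4}$$

Indeed, if $u\in F\cap X$, the compactness of $[-1,1]$ gives $\nabla h(\bar x)u=0$ and $\theta g(\bar x)+\nabla g(\bar x)u\in-Q$ for some $\theta\le1$. One then adds $(1-\theta)g(\bar x)\in-Q$. The opposite inclusion is clear. The set $F_\infty$ is the part of $F$ that can be approached from the linearizations at all nearby points.

**Definition 3.2.** Let $p_\infty(u):=\inf\{t>0:u/t\in F_\infty\}$, with $\inf\emptyset=+\infty$. The *stability constant* of the constraints at $\bar x$ is

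$$\kappa:=\max\Big\{1,\ \sup_{u\in F}\frac{p_\infty(u)+\|u\|}{1+\|u\|}\Big\}\in[1,+\infty].$$

Since $F_\infty$ is closed and convex, $\kappa=1$ if and only if $F=F_\infty$. This equality is the inner semicontinuity mentioned in the abstract.

**Lemma 3.3.** (i) *For every $\varepsilon>0$,*

$$\operatorname{cl}^*N_\varepsilon(\bar x)=\{a\in X^*:\ \langle a,u\rangle\le\varepsilon(1+\|u\|)\ \ \forall u\in F\}.$$

(ii) *If $\varepsilon\ge0$ and $N_\varepsilon(\bar x)$ is norm closed, then it is weak\* closed.*

*Proof.* (i) We may take $\varepsilon=1$. The right-hand side is weak* closed, and it contains $N_1(\bar x)$ by (3.3). Let $a\notin\operatorname{cl}^*N_1(\bar x)$. By separation there are $u\in\hat X$ and $t>0$ with

$$\langle a,u\rangle>\|u\|+t\quad\text{and}\quad\sup\{\langle v(\bar x,\lambda),u\rangle:\lambda\in\Lambda,\ s(\bar x,\lambda)\le1\}\le t.$$

By homogeneity, $\langle v(\bar x,\lambda),u\rangle\le t\,s(\bar x,\lambda)$ for all $\lambda\in\Lambda$. Hence $u/t\in F$ by (3.2), while $\langle a,u/t\rangle>1+\|u/t\|$. So $a$ does not belong to the right-hand side.

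(ii) The set $N_\varepsilon(\bar x)$ is the union over $n\in\mathbb N$ of the sets

$$\{v(\bar x,\lambda):\lambda\in\Lambda,\ \|\lambda\|\le n,\ s(\bar x,\lambda)\le\varepsilon\}+\varepsilon B_{X^*}.$$

These are weak* compact by the Banach-Alaoglu theorem, so Lemma 2.2 applies. □

We now give conditions under which $\kappa=1$. The first is a closure form of Robinson's qualification [13]:

$$(\mathrm{RQ})\qquad(0,0)\in\operatorname{int}\operatorname{cl}\{(\theta g(\bar x)+\nabla g(\bar x)u+q,\ \nabla h(\bar x)u):\ \theta\in[0,1],\ u\in B_X,\ q\in Q\}.$$

The weak Robinson qualification (WRQ) of [10] is the stronger condition obtained by allowing only $\theta=0$.

**Proposition 3.4.** *Suppose that* (RQ) *holds and that $\nabla g,\nabla h$ are norm continuous at $\bar x$. Then* (C) *holds and $\kappa=1$.*

*Proof.* Let the closure in (RQ) contain the closed ball of radius $2r>0$ about the origin. On that closure each $\lambda\in\Lambda$ is bounded below by $-\|v(\bar x,\lambda)\|-s(\bar x,\lambda)$. Hence

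$$2r\|\lambda\|\le\|v(\bar x,\lambda)\|+s(\bar x,\lambda)\qquad\forall\lambda\in\Lambda.\tag{3.5}$$

Suppose that $a\in N_{\varepsilon+1/n}(\bar x)$ for all $n$. The corresponding multipliers are bounded by (3.5), and any weak* cluster point of them shows that $a\in N_\varepsilon(\bar x)$. This proves (C).

Put

$$\omega(x):=\|g(x)-g(\bar x)\|+\|\nabla g(x)-\nabla g(\bar x)\|+\|\nabla h(x)-\nabla h(\bar x)\|.$$

If $\omega(x)\le r$, then (3.5) yields

$$r\|\lambda\|\le\|v(x,\lambda)\|+s(x,\lambda)\qquad\forall\lambda\in\Lambda.\tag{3.6}$$

Let $u\in F$. In (3.2) only those $\lambda$ with $s(x,\lambda)\le\|u\|$ matter, and they satisfy $\|\lambda\|\le(1+\|u\|)/r$. Since $\langle v(\bar x,\lambda),u\rangle\le s(\bar x,\lambda)$, we obtain $d_x(u)\le\omega(x)(1+\|u\|)^2/r$. Thus $u\in F_\infty$. □

The second condition concerns pointwise constraints. Box constraints in Lebesgue spaces were studied in [4, Section 6].

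**Proposition 3.5.** *Let $(\Omega,\nu)$ be a finite measure space and $1<p<\infty$. Let $X=L^p(\Omega;\mathbb R^d)$, $Z=L^p(\Omega;\mathbb R^m)$ and $W=\{0\}$, and let $Q$ be the cone of nonnegative functions. Let $g(x)=\varphi\circ x$, where $\varphi:\mathbb R^d\to\mathbb R^m$ is $C^1$ with bounded derivative. Suppose that there are $\beta,M>0$ and a continuous map $e:\mathbb R^d\to\mathbb R^d$ with $|e(\xi)|\le M(1+|\xi|)$ and*

$$\varphi_i(\xi)+\nabla\varphi_i(\xi)\cdot e(\xi)\le-\beta\qquad\forall\xi\in\mathbb R^d,\ i=1,\dots,m.\tag{3.7}$$

*Then $\kappa=1$ at every feasible $\bar x$. If $\bar x$ is essentially bounded, then $(\mathrm C_0)$ holds as well.*

*Proof.* The map $g$ is Lipschitz. By dominated convergence it is Gâteaux differentiable, with $\nabla g(x)u=\nabla\varphi(x(\cdot))u(\cdot)$. Let $u\in F$ and $x_n\to\bar x$. By (3.4), the functions

$$\alpha_n:=\max\Big\{0,\ \max_i\big[\varphi_i(x_n)+\nabla\varphi_i(x_n)\cdot u\big]\Big\}$$

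tend to $0$ in measure. Put $\tau_n:=\alpha_n/(\alpha_n+\beta)$ and $u_n:=(1-\tau_n)u+\tau_ne(x_n)$. By (3.7),

$$\varphi_i(x_n)+\nabla\varphi_i(x_n)\cdot u_n\le(1-\tau_n)\alpha_n-\tau_n\beta=0.$$

So $u_n\in F^\eta(x_n)$ for all $\eta>0$. Dominated convergence now gives

$$d_{x_n}(u)\le\|u_n-u\|_p\le\big\|\tau_n\big(|u|+M+M|\bar x|\big)\big\|_p+M\|x_n-\bar x\|_p\to0.$$

Hence $F=F_\infty$.

Now let $\bar x$ be essentially bounded, let $a\in\bigcap_{\mu>0}N_\mu(\bar x)$, and let $p'$ be the conjugate exponent. There are $z_n\ge0$ in $L^{p'}(\Omega;\mathbb R^m)$ such that

$$v_n:=\sum_iz_{n,i}\nabla\varphi_i(\bar x)\to a\ \text{ in }L^{p'},\qquad 0\le\sigma_n:=-\sum_iz_{n,i}\varphi_i(\bar x)\to0\ \text{ in }L^1.$$

By (3.7), $\beta\sum_iz_{n,i}\le\sigma_n+|v_n||e(\bar x)|$ almost everywhere. Put $E_n:=\{\sigma_n\le1\}$. Then $\{z_n1_{E_n}\}$ is bounded in $L^{p'}$. Also $\nu(\Omega\setminus E_n)\to0$, so $v_n1_{E_n}\to a$ in $L^{p'}$. A weak cluster point $z^*$ of $\{z_n1_{E_n}\}$ satisfies $z^*\ge0$, $z^*\circ\nabla g(\bar x)=a$ and $\langle z^*,g(\bar x)\rangle=0$. Thus $a\in N_0(\bar x)$. □

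## 4. Stability of approximate KKT points

We call $f$ *admissible* if it is Gâteaux differentiable, $\nabla f$ is bounded near $\bar x$, and $\nabla f(x)u\to\nabla f(\bar x)u$ as $x\to\bar x$ for each $u\in X$. Smooth, that is, continuously Fréchet differentiable, maps are admissible. In our notation, [10, Definition 4.2] reads as follows.

**Definition 4.1.** For $\varepsilon\ge0$, the set $\hat T(\varepsilon)$ of *normal $\varepsilon$-KKT points* consists of all $x\in X$ such that $d(g(x),-Q)\le\varepsilon$, $\|h(x)\|\le\varepsilon$ and

$$-y^*\circ\nabla f(x)\in N_\varepsilon(x)\quad\text{for some }y^*\in\mathbb 1_{K^+}.$$

The relation $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$ means that $x_n\in\hat T(\mu_n)$ for some $x_n\to\bar x$ and $\mu_n\to\varepsilon^+$. The result to be improved is [10, Theorem 4.3].

**Theorem A.** *If $f,g,h$ are smooth, $K$ is dually compact and* (WRQ) *holds at the feasible point $\bar x$, then* (1.1) *holds for every $\varepsilon\ge0$.*

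We begin with an estimate that needs no constraint qualification.

**Lemma 4.2.** *Let $K$ be dually compact, $f$ admissible, $\varepsilon\ge0$ and $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$. Then there are $\bar y^*\in\mathbb 1_{K^+}$ and $M>0$ such that $\bar a:=-\bar y^*\circ\nabla f(\bar x)$ satisfies*

$$\langle\bar a,u\rangle\le\frac{\varepsilon}{\rho_K}(1+\|u\|)+M\,D(u)\qquad\forall u\in\hat X.\tag{4.1}$$

*Proof.* Take $x_n\to\bar x$, $\mu_n\to\varepsilon$, $y_n^*\in\mathbb 1_{K^+}$ and $\lambda_n\in\Lambda$ such that $a_n:=-y_n^*\circ\nabla f(x_n)$ satisfies

$$\|a_n-v(x_n,\lambda_n)\|\le\mu_n,\qquad s(x_n,\lambda_n)\le\mu_n.$$

The multipliers may be unbounded, but $\|v(x_n,\lambda_n)\|\le M_0$ for some $M_0>0$. By (3.3),

$$\langle a_n,u\rangle\le\mu_n(1+\|u\|)+M_0\,d_{x_n}(u).$$

Along a subnet, $y_n^*$ converges weak* to some $y^*\in K^+$ with $\|y^*\|\ge\rho_K>0$. For $u\in X$ we have $\nabla f(x_n)u\to\nabla f(\bar x)u$ in norm. Passing to the limit along the subnet gives

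$$\langle-y^*\circ\nabla f(\bar x),u\rangle\le\varepsilon(1+\|u\|)+M_0D(u).$$

This extends to $\hat X$ by continuity. Take $\bar y^*:=y^*/\|y^*\|$ and $M:=M_0/\rho_K$. □

The next lemma supplies the objectives used in all the converse statements.

**Lemma 4.3.** *Let $x_n\to\bar x$ and $\mu_n\to\varepsilon\ge0$, and let $a_n\in N_{\mu_n}(x_n)$ form a bounded sequence. Put $Y=\ell^\infty$, $K=\ell^\infty_+$ and $f(x):=(-\langle a_n,x\rangle)_{n\in\mathbb N}$. Then $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$, and*

$$\langle-y^*\circ\nabla f(\bar x),u\rangle\ge\inf_n\langle a_n,u\rangle\qquad\forall y^*\in\mathbb 1_{K^+},\ u\in\hat X.\tag{4.2}$$

*If all $a_n$ equal $a$, then $-y^*\circ\nabla f(\bar x)=a$ for every $y^*\in\mathbb 1_{K^+}$.*

*Proof.* The map $f$ is bounded and linear. Using the $n$th coordinate functional, we get $x_n\in\hat T(\mu_n')$ with

$$\mu_n':=\max\{\mu_n,\ \varepsilon+1/n,\ d(g(x_n),-Q),\ \|h(x_n)\|\}\to\varepsilon^+.$$

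Each $y^*\in\mathbb 1_{K^+}$ is positive and equals $1$ at $(1,1,\dots)$. This gives the last assertion, and also (4.2) for $u\in X$. Both sides of (4.2) are continuous on $\hat X$. □

**Theorem 4.4.** *Let $X,Z,W$ be normed spaces, and let $g,h$ be Gâteaux differentiable on $X$ and continuous at the feasible point $\bar x$. In* (i) *and* (ii), *assume that $\kappa<+\infty$, $Y$ is a normed space, $K$ is dually compact, $f$ is admissible, $\varepsilon\ge0$ and $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$.*

(i) *If* (C) *holds, then $\bar x\in\hat T(\kappa\varepsilon/\rho_K)$.*

(ii) *If $\hat X$ is reflexive, then $\bar x\in\hat T(\mu)$ for all $\mu>\kappa\varepsilon/\rho_K$. If in addition $\varepsilon=0$ and $(\mathrm C_0)$ holds, then $\bar x\in\hat T(0)$.*

(iii) *Whenever $1\le c<\kappa\le+\infty$ and $\varepsilon>0$, there is a bounded linear $f:X\to\ell^\infty$ such that, for $K=\ell^\infty_+$,*

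$$\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)\quad\text{and}\quad\bar x\notin\hat T(c\varepsilon/\rho_K).$$

*Proof.* Take $\bar a$ from Lemma 4.2 and let $u\in F$. If $t>p_\infty(u)$, then $D(u/t)=0$, and (4.1) gives $\langle\bar a,u\rangle\le(\varepsilon/\rho_K)(t+\|u\|)$. Letting $t$ decrease to $p_\infty(u)$ and writing $\varepsilon':=\kappa\varepsilon/\rho_K$, we obtain

$$\langle\bar a,u\rangle\le\frac{\varepsilon}{\rho_K}\big(p_\infty(u)+\|u\|\big)\le\varepsilon'(1+\|u\|).$$

By Lemma 3.3(i),

$$\bar a\in\operatorname{cl}^*N_\mu(\bar x)\qquad\forall\mu>\varepsilon'.\tag{4.3}$$

(i) By (C) and Lemma 3.3(ii), every $N_\mu(\bar x)$ is weak* closed. So (4.3) and $(\mathrm C_{\varepsilon'})$ give $\bar a\in N_{\varepsilon'}(\bar x)$. Since $\bar x$ is feasible, $\bar x\in\hat T(\varepsilon')$.

(ii) Here the weak* and norm closures of a convex subset of $X^*$ coincide. By (4.3) and (3.1), $\bar a\in N_\mu(\bar x)$ for all $\mu>\varepsilon'$. Both assertions follow.

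(iii) By the definition of $\kappa$, there are $u\in F$ and $t>1$ such that

$$t<p_\infty(u),\qquad t+\|u\|>c(1+\|u\|).\tag{4.4}$$

Then $D(u/t)>0$. By (3.2), there are $\delta>0$, $x_n\to\bar x$ and $\lambda_n\in\Lambda$ with

$$\|v(x_n,\lambda_n)\|\le1,\qquad\langle v(x_n,\lambda_n),u/t\rangle\ge s(x_n,\lambda_n)+\delta.$$

Put $\lambda_n':=\lambda_n/(s(x_n,\lambda_n)+\delta)$ and $v_n:=v(x_n,\lambda_n')$. Then

$$\|v_n\|\le1/\delta,\qquad s(x_n,\lambda_n')\le1,\qquad\langle v_n,u\rangle\ge t.$$

Choose $j\in B_{X^*}$ with $\langle j,u\rangle=\|u\|$. The sequence $a_n:=\varepsilon(v_n+j)$ is bounded, and $a_n\in N_\varepsilon(x_n)$. Let $f$ be the objective of Lemma 4.3. Then $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$. By (4.2) and (4.4), every $y^*\in\mathbb 1_{K^+}$ satisfies

$$\langle-y^*\circ\nabla f(\bar x),u\rangle\ge\varepsilon(t+\|u\|)>c\varepsilon(1+\|u\|).$$

Hence $-y^*\circ\nabla f(\bar x)\notin N_{c\varepsilon}(\bar x)$ by Lemma 3.3(i). As $\rho_K=1$, this proves (iii). □

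We can now say exactly which constraints satisfy the conclusion of Theorem A.

**Theorem 4.5.** *For $X,Z,W,g,h,\bar x$ as in Theorem 4.4, the following statements are equivalent.*

(i) *Condition* (C) *holds and $F=F_\infty$.*

(ii) *Implication* (1.1) *holds for every normed space $Y$, every dually compact $K\subsetneq Y$, every admissible $f$ and every $\varepsilon\ge0$.*

(iii) *Implication* (1.1) *holds for $K=\ell^\infty_+$, every bounded linear $f:X\to\ell^\infty$ and $\varepsilon\in\{0,1\}$.*

*Proof.* Theorem 4.4(i) gives (i)⇒(ii), and (ii)⇒(iii) is clear. Assume (iii). Theorem 4.4(iii) with $c=\varepsilon=1$ excludes $\kappa>1$, so $F=F_\infty$.

Let $\varepsilon\in\{0,1\}$ and $a\in\bigcap_{\mu>\varepsilon}N_\mu(\bar x)$. Apply Lemma 4.3 with $x_n=\bar x$, $a_n=a$ and $\mu_n=\varepsilon+1/n$. By (iii), $\bar x\in\hat T(\varepsilon)$, which here means $a\in N_\varepsilon(\bar x)$. Thus $(\mathrm C_0)$ and $(\mathrm C_1)$ hold. □

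Theorem A follows from Proposition 3.4 and Theorem 4.5.

For $\varepsilon=0$ alone, less is needed. Let

$$L:=\{u\in\hat X:\langle a,u\rangle\le0\ \ \forall a\in N_0(\bar x)\}.$$

By the bipolar theorem, $L\cap X$ is the usual linearized cone. It consists of the $u$ for which $\nabla h(\bar x)u=0$ and $\nabla g(\bar x)u$ is tangent to $-Q$ at $g(\bar x)$.

**Theorem 4.6.** *For $X,Z,W,g,h,\bar x$ as in Theorem 4.4, the following statements are equivalent.*

(i) *The cone $N_0(\bar x)$ is norm closed, and $\inf_{t>0}D(tu)/t=0$ for every $u\in L$.*

(ii) *Implication* (1.1) *with $\varepsilon=0$ holds for every normed space $Y$, every dually compact $K\subsetneq Y$ and every admissible $f$.*

(iii) *Implication* (1.1) *with $\varepsilon=0$ holds for $K=\ell^\infty_+$ and every bounded linear $f:X\to\ell^\infty$.*

*Proof.* Assume (i), and take $\bar a$ from Lemma 4.2 with $\varepsilon=0$. For $u\in L$ and $t>0$, (4.1) gives $\langle\bar a,u\rangle\le M\,D(tu)/t$. Hence $\bar a$ is nonpositive on $L$. The convex cone $N_0(\bar x)$ is weak* closed by Lemma 3.3(ii), so $\bar a\in N_0(\bar x)$ by the bipolar theorem. This proves (ii), which clearly implies (iii).

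Assume (iii). As in the proof of Theorem 4.5, $(\mathrm C_0)$ holds, so $N_0(\bar x)$ is norm closed. Suppose that $\inf_{t>0}D(tu)/t>\delta>0$ for some $u\in L$. Choose $x_n$ with $\|x_n-\bar x\|<1/n$ and $d_{x_n}(u/n)>\delta/n$. By (3.2), there are $\lambda_n\in\Lambda$ such that $a_n:=v(x_n,\lambda_n)$ satisfies

$$\|a_n\|\le1,\qquad\langle a_n,u\rangle>\delta+n\,s(x_n,\lambda_n).$$

In particular $a_n\in N_{\|u\|/n}(x_n)$. For the objective of Lemma 4.3 we get $\bar x\in\limsup_{\mu\to0^+}\hat T(\mu)$. On the other hand, $\langle-y^*\circ\nabla f(\bar x),u\rangle\ge\delta$ for all $y^*\in\mathbb 1_{K^+}$. Since $u\in L$, it follows that $\bar x\notin\hat T(0)$, contradicting (iii). □

Condition (i) is a primal counterpart of the weak* form of AKKT regularity in [4, Definition 4.4(b)], adapted to Definition 4.1. Theorem 4.6 shows that vector objectives make such a condition necessary.

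Theorem 4.4(ii) and Proposition 3.5 give the following.

**Corollary 4.7.** *In the setting of Proposition 3.5, let $K$ be dually compact and $f$ admissible. Let $\bar x$ be feasible with $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$. Then $\bar x\in\hat T(\mu)$ for all $\mu>\varepsilon/\rho_K$. If $\varepsilon=0$ and $\bar x$ is essentially bounded, then $\bar x\in\hat T(0)$.*

For instance, consider the nonconvex constraint $|x_1+\sin x_2|\le1$ almost everywhere on $(0,1)$, written as two inequalities. It satisfies (3.7) with $\beta=1$ and $e(\xi)=(-\xi_1-\sin\xi_2,0)$. The multiplier $\lambda=(1_E,1_E)$ has $v(\bar x,\lambda)=0$, $s(\bar x,\lambda)=2\nu(E)$ and norm of order $\nu(E)^{1/p'}$. So (3.5), and with it (RQ) and (WRQ), fails at every feasible point.

Theorem 4.4(iii) fixes the constraints and chooses the cone. We now fix the cone and show that the whole bound $\kappa\varepsilon/\rho_K$ can be attained. Let $\chi_n$ be a nonzero $C^\infty$ function on $\mathbb R$ with compact support in $(\frac1{n+1},\frac1n)$, whose derivatives of orders $0,\dots,n$ are bounded by $2^{-n}$. Fix $t_n$ with $\chi_n(t_n)\ne0$.

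**Proposition 4.8.** *Let $Y$ be separable, $K\subsetneq Y$ dually compact and $1\le k<+\infty$. Put $\varepsilon:=\rho_K/k$. There is a problem $(\mathcal P)$ on $X=Y\times\mathbb R^2$, with $C^\infty$ data and finitely many scalar constraints, such that* (C) *holds at $\bar x=0$, $\kappa=k$, and*

$$\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu),\qquad\bar x\notin\hat T(\mu)\quad\forall\mu<\kappa\varepsilon/\rho_K.$$

*Proof.* The set $\operatorname{cl}^*\mathbb 1_{K^+}$ is weak* compact and metrizable, and the norm attains its minimum on it. So there are $y_n^*\in\mathbb 1_{K^+}$ converging weak* to some $y^*$ with $\|y^*\|=\rho_K$. If $\rho_K=1$, take $y_n^*=y^*$. Put

$$b_n:=y_n^*-y^*,\qquad e^*:=y^*/\rho_K,\qquad c:=k-1,$$

$$\psi(t):=\sum_n\chi_n(t)b_n,\qquad m(y):=1+c\langle e^*,y\rangle.$$

The map $\psi:\mathbb R\to Y^*$ is $C^\infty$. For $x=(y,r,t)$ define

$$f(x):=-y,\qquad g(x):=(r,\,-r,\,r^2m(y)),\qquad h(x):=(t,\,\langle\psi(t),y\rangle),$$

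and let $Q:=\mathbb R^3_+$. For $\lambda=(z,w)\in\mathbb R^3_+\times\mathbb R^2$, write $\beta:=z_3r^2$ and $\zeta:=z_1-z_2+2z_3r\,m(y)$. Then

$$v(x,\lambda)=\big(c\beta e^*+w_2\psi(t),\ \zeta,\ w_1+w_2\langle\psi'(t),y\rangle\big),\qquad\langle z,g(x)\rangle=r\zeta-\beta m(y).\tag{4.5}$$

At the origin this gives $N_\mu(0)=\mu B_{Y^*}\times\mathbb R^2$ and $F=\hat Y\times\{(0,0)\}$. So (C) holds, and $0\in\hat T(\mu)$ if and only if $\mu\ge1$.

We show that $\kappa\le k$. Let $u\in\hat Y$ with $c\|u\|\le1$, and put $\tilde u:=(u,0,0)$. Let $x$ be so close to $0$ that $m(y)\ge1/2$ and $|r|\le1$. In formula (3.2) for $d_x(\tilde u)$, only those $\lambda$ with $\|v(x,\lambda)\|\le1$ and $s(x,\lambda)\le\|u\|$ matter. By (4.5), they satisfy

$$s(x,\lambda)\ge\beta m(y)-|r|,\qquad\beta\le\beta_0:=2(1+\|u\|),\qquad\|w_2\psi(t)\|\le1+c\beta_0.$$

Consequently

$$d_x(\tilde u)\le\beta_0|1-m(y)|+|r|+(1+c\beta_0)\Delta(t),$$

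where $\Delta(t):=|\langle\psi(t),u\rangle|/\|\psi(t)\|$ if $\psi(t)\ne0$, and $\Delta(t):=0$ otherwise. If $\rho_K=1$, then $\psi=0$. If $\rho_K<1$, then $\|b_n\|\ge1-\rho_K$ and $\langle b_n,u\rangle\to0$. In both cases $\Delta(t)\to0$ as $t\to0$, so $\tilde u\in F_\infty$. It follows that $p_\infty(u,0,0)\le c\|u\|$ for all $u\in\hat Y$, and hence $\kappa\le1+c=k$.

At $x_n:=(0,1/n,t_n)$ choose $z=(0,2\varepsilon n,\varepsilon n^2)$ and $w=(0,1/\chi_n(t_n))$. Then $\beta=\varepsilon$ and $\zeta=0$. So $s(x_n,\lambda)=\varepsilon$ and

$$-y_n^*\circ\nabla f(x_n)-v(x_n,\lambda)=(y^*-c\varepsilon e^*,0,0)=(\varepsilon e^*,0,0).$$

Thus $x_n\in\hat T(\varepsilon)$ for large $n$. Theorem 4.4(i) now forces $\kappa\varepsilon/\rho_K\ge1$, that is, $\kappa\ge k$. Hence $\kappa=k$ and $\kappa\varepsilon/\rho_K=1$. □

**Remark 4.9.** We compare these results with [4, 10, 14].

(a) With $k=1$, Proposition 4.8 shows that for separable $Y$ the factor $1/\rho_K$ is optimal in the class of constraints described by Theorem 4.5. This is not the case under the narrower hypotheses of Theorem A. There the multipliers are bounded by (3.6), and using the same multipliers at $\bar x$ gives $\bar x\in\hat T(\mu)$ for all $\mu>\varepsilon$.

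(b) In the sense of [4], the point $\bar x$ is strongly AKKT regular if $N_0(\bar x)$ contains every norm limit of a sequence $v(x_n,\lambda_n)$ with $x_n\to\bar x$, $\lambda_n\in\Lambda$ and $\liminf_n\langle\lambda_n,(g(x_n),h(x_n))\rangle\ge0$.

Take $Y=\mathbb R$ and $K=\mathbb R_+$ in Proposition 4.8. Then $\psi=0$, the data are polynomials on $\mathbb R^3$, and

$$\langle\lambda,(g(x),h(x))\rangle=r\zeta+tw_1-\beta m(y).$$

Along a sequence of the above kind, $\zeta$ and $w_1$ are bounded, so $\beta\to0$ and the limit lies in $N_0(0)$. Thus the origin is AKKT regular in the sense of [4] and of [14], while $\kappa=k$ is as large as we please. For $k>1$, (1.1) fails at a positive tolerance.

(c) Necessity in Theorems 4.5 and 4.6 refers to stability for all dually compact cones, or for $\ell^\infty_+$. For another fixed cone a weaker condition may suffice.

Our last example illustrates (c). It also shows that strong AKKT regularity is insufficient for vector objectives even when $\varepsilon=0$, the spaces are Hilbert spaces and $K$ is solid.

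**Example 4.10.** Let $Y=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, and let

$$K:=\Big\{y:\ y_0\ge\Big(\sum_{n\ge1}y_n^2\Big)^{1/2}\Big\},\qquad y_n^*:=\frac{e_0+e_n}{\sqrt2}\in\mathbb 1_{K^+},\qquad\psi(t):=\sum_{n\ge1}\chi_n(t)y_n^*.$$

On the Hilbert space $X=\ell^2\times\mathbb R$, impose the single smooth constraint

$$h(y,t):=(t,\langle\psi(t),y\rangle)=0,$$

and let $\bar x=0$. Then $N_0(0)=\{0\}\times\mathbb R$.

The $\ell^2$ component of $v((y,t),\lambda)$ is either zero or a multiple of some $y_n^*$, and $n\to\infty$ as $t\to0$. Since $\|\alpha y_n^*\|=\sqrt2\,|\langle\alpha y_n^*,e_n\rangle|$, a norm convergent sequence of such components tends to zero. So $\bar x$ is strongly AKKT regular, and (1.1) holds with $\varepsilon=0$ for every smooth scalar objective.

Now take $f(y,t):=-y$. The multipliers $y_n^*$ and $w=(0,1/\chi_n(t_n))$ show that $(0,t_n)\in\hat T(t_n)$, so $\bar x\in\limsup_{\mu\to0^+}\hat T(\mu)$. However, $-y^*\circ\nabla f(\bar x)=(y^*,0)$ has distance $1$ from $N_0(0)$ for every $y^*\in\mathbb 1_{K^+}$. Hence $\bar x\notin\hat T(\mu)$ for every $\mu<1$.
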